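# Worst-Case Flocking Time and Network Switching in Nonlinear Cucker–Smale Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines how long flocking can take in the discrete $p$-Laplacian Cucker–Smale model on undirected, unweighted graphs that are connected at all times. We consider $N$ agents with initial positions and velocities in the unit ball, $1<p\le2$, and decay exponent $0<\beta\le1$. For $p=2$, flocking is measured to a fixed tolerance. When $\beta<1$ and the graph changes at most $K$ times, the worst-case flocking time has order $N^{\gamma_K}$, where $\gamma_K=(p-\beta^K\min\{\beta,p-1\})/(1-\beta)$, uniformly in $K$. When $\beta=1$, the worst case is $\exp(\Theta(N))$ on fixed graphs. With unrestricted switching it becomes $\exp(\Theta(N^{(p+1)/2}))$ for $\sqrt2\le p\le2$. For $1<p<\sqrt2$ we prove the same lower bound, but the upper bound does not match it.

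## I. Introduction

The Cucker–Smale (C-S) model describes agents that align their velocities through interactions that weaken with distance [1]. With sublinear velocity coupling, alignment can be completed in finite time [2], [3]. Song and Park [4] extended the $p$-Laplacian version of the model to time-varying graphs. Their Theorem 3.1 bounds the flocking time from above, assuming about the network only that it stays connected.

Such a guarantee covers every rule for selecting connected graphs, including learned rules whose behavior is hard to predict. It raises two questions. How far can the guarantee be improved? Can a changing network be slower than every fixed one?

Wang and Xiao [5] proved finite-time consensus on switching connected graphs, without distance-dependent weights. Flocking estimates for C-S models with switching or intermittent links appear in [6], [7]. Ha, Wang, and Zeng [8] obtained finite-time bounds for sender networks, in which all agents hear the same senders. Sharp worst-case bounds in the number of agents are known for other dynamics, namely Chazelle's proximity-graph flocks [9] and the asynchronous $\ell^p$-minimization of Amir, Nazarov, and Peres [10]. For the present model, the best general bound known to us is that of [4].

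This study makes three contributions, all for initial data in the unit ball. First, for $\beta<1$, we find the worst-case flocking time up to a constant factor for every number of switches. Second, for $\beta=1$, we show that fixed graphs need at most exponential time, whereas rapid switching can force superexponential time. Third, we prove that the exponent of this last construction is optimal for $p\ge\sqrt2$. In the linear case $p=2$, with a fixed tolerance, the worst case is $\exp(\Theta(N^{3/2}))$. Table I compares these results with [4].

**Table I.** Orders of growth in $N$. The first row evaluates [4, Theorem 3.1], stated for $p<2$, at velocity variance of order one. The other rows are sharp.

| | Time, $\beta<1$ | Time, $p=\frac32,\ \beta=\frac12$ | Log of time, $\beta=1$ |
|---|---|---|---|
| Upper bound of [4] | $N^{(p+2+\beta)/(2-2\beta)}$ | $N^4$ | $N^{(p+3)/2}$ |
| Arbitrary switching | $N^{p/(1-\beta)}$ | $N^3$ | $N^{(p+1)/2}$, if $p\ge\sqrt2$ |
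| At most $K$ switches | $N^{\gamma_K}$ | $N^{3-2^{-K}}$ | not treated |
| Fixed graph | $N^{\max\{1,p-\beta\}/(1-\beta)}$ | $N^2$ | $N$ |

Section II gives the model and basic estimates. Section III states the theorems and proves their upper bounds. Section IV constructs the slow networks, and Section V discusses the remaining questions.

## II. Background

### A. The Model and the Worst-Case Flocking Time

Fix $d\ge1$, $p\in(1,2]$, and $\beta\in(0,1]$, and put $\alpha=p-1$. Let $\phi(z)=\operatorname{sgn}(z)|z|^\alpha$ act coordinatewise. The model is

$$x_i'=v_i,\qquad v_i'=\sum_{j=1}^NA_{ij}(t)\,\psi(\|x_j-x_i\|)\,\phi(v_j-v_i),\qquad \psi(r)=(1+r^2)^{-\beta/2}.\tag{2.1}$$

The function $\psi$ is decreasing and Lipschitz, and

$$(1+r)^{-\beta}\le\psi(r)\le r^{-\beta}.\tag{2.2}$$

A *schedule* is a piecewise constant family $\mathcal G(t)$ of connected simple graphs, with finitely many switches in each bounded interval. Its adjacency matrix is $A(t)$. Initial data always satisfy $\|x_i(0)\|,\|v_i(0)\|\le1$.

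Let $\bar v$ be the conserved mean velocity, and let $\sigma^2=N^{-1}\sum_i\|v_i-\bar v\|^2$. The *flocking time* $T_f$ is the first time at which $\sigma=0$ if $p<2$, or at which $\sigma\le1/10$ if $p=2$. For $K\in\{0,1,\dots,\infty\}$, define

$$T_K(N)=\sup T_f,$$

where the supremum is over all initial data and all schedules with at most $K$ switches.

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $p,\beta,d$. Throughout, $N$ exceeds a constant depending on the same parameters.

For an arbitrarily oriented edge $e=(i,j)$, write $v_e=v_j-v_i$, and similarly for other vertex quantities. Put $\psi_e=\psi(\|x_e\|)$. Sums over $e$ run over the current edges. For any numbers $h_i$,

$$\sum_ih_iv_i'=-\sum_eh_e\psi_e\phi(v_e).\tag{2.3}$$

In each coordinate, the largest velocity cannot increase and the smallest cannot decrease. Thus $|v_i^k|\le1$ and $|x_i^k|\le1+t$, and solutions exist globally. For two solutions, monotonicity of $\phi$ and Lipschitz continuity of $\psi$ give

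$$\frac{d}{dt}\|v-\tilde v\|^2\le C_N\|x-\tilde x\|\,\|v-\tilde v\|.$$

Gronwall's inequality then gives uniqueness. Existence and uniqueness hold in the same way for measurable symmetric weights $A_{ij}(t)\in[0,1]$.

### B. Dissipation and Connectivity

The energy identity is

$$-\tfrac N2(\sigma^2)'=\mathcal D:=\sum_e\psi_e\|v_e\|_p^p\ \ge\ \sum_e\psi_e\|v_e\|^p.$$

For $t<T_f$, set $\mathcal R=\sigma^p/\mathcal D$. Since $\sigma(0)\le1$ and $1/\mathcal R=-N\sigma^{1-p}\sigma'$, we have

$$\int_0^\infty\mathcal D\,dt\le\frac N2,\qquad \int_0^{T_f}\frac{dt}{\mathcal R}\le CN.\tag{2.4}$$

Some two agents have velocities at least $\sigma$ apart. Hence every spanning tree $\mathcal T$ of $\mathcal G(t)$ contains a path $P$ with

$$\sum_{e\in P}\|v_e\|\ge\sigma.\tag{2.5}$$

Put $r_e=1+\|x_e\|$, so that $r_e\le C(1+t)$. Hölder's inequality and (2.2) give

$$\mathcal R\le\Big(\sum_{e\in\mathcal T}r_e^{\beta/\alpha}\Big)^\alpha\le CN^\alpha(1+t)^\beta.\tag{2.6}$$

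Together with (2.4), this shows that $T_f<\infty$. Finally, (2.2) implies that changing the length of an edge costs energy:

$$\big|(r_e^{1-\beta/p})'\big|^p\le\psi_e\|v_e\|^p\quad\text{a.e.}\tag{2.7}$$

## III. Worst-Case Flocking Time on Dynamic Networks

**Theorem 3.1** (*Subcritical Decay*). Let $1<p\le2$ and $0<\beta<1$, and put $\mu=\min\{\beta,p-1\}$. Uniformly in $K\in\{0,1,\dots,\infty\}$,

$$T_K(N)\asymp N^{\gamma_K},\qquad \gamma_K=\frac{p-\mu\beta^K}{1-\beta}.$$

The lower bound is attained by motion on a line, using trees that switch only at integer times.

*Proof of the upper bound.* Note that $\gamma_{k+1}=p+\beta\gamma_k$ and $\gamma_0\ge p$. Equations (2.4) and (2.6) give the routine estimate

$$(1+T_f)^{1-\beta}\le CN^p,\tag{3.1}$$

which covers $K=\infty$.

Suppose the graph is constant on $(a,b)\subset[0,T_f]$. Fix a spanning tree, and set

$$\tau=b-a,\qquad \kappa=\frac{\beta}{p-\beta},\qquad E_e=\int_a^b\psi_e\|v_e\|^p\,dt.$$

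By (2.7) and Hölder's inequality, for $t\in[a,b]$,

$$r_e(t)^{1-\beta/p}\le r_e(a)^{1-\beta/p}+(\tau^\alpha E_e)^{1/p}.$$

Thus $r_e(t)^\beta\le C(1+a)^\beta+C(\tau^\alpha E_e)^\kappa$. The tree has fewer than $N$ edges and $\sum E_e\le N$, so $\sum E_e^{\kappa/\alpha}\le N^{\max\{1,\kappa/\alpha\}}$. Substituting in (2.6) and using (2.4), we obtain

$$\tau\le CN^p(1+a)^\beta+C\tau^{\alpha\kappa}N^{1+\max\{\alpha,\kappa\}}.$$

Here

$$1-\alpha\kappa=\frac{p(1-\beta)}{p-\beta}>0,\qquad \frac{1+\max\{\alpha,\kappa\}}{1-\alpha\kappa}=\gamma_0.$$

Consequently $\tau\le CN^p(1+a)^\beta+CN^{\gamma_0}$. Since (3.1) gives $1+a\le CN^p(1+a)^\beta$, there is a constant $C_1$ such that

$$1+b\le C_1N^p(1+a)^\beta+C_1N^{\gamma_0}.$$

Choose $C_2\ge1$ with $C_1C_2^\beta+C_1\le C_2$. By induction, the endpoint $b_k$ of the $(k+1)$-st interval of constancy in $[0,T_f]$ satisfies $1+b_k\le C_2N^{\gamma_k}$. The lower bound is proved in Section IV.B. $\blacksquare$

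**Theorem 3.2** (*Critical Decay, Fixed Graphs*). If $1<p\le2$ and $\beta=1$, then $\log T_0(N)\asymp N$.

*Proof of the upper bound.* We use Hardy's inequality: for $f\ge0$,

$$\int_0^\infty\Big(\frac1t\int_0^tf\Big)^pdt\le\Big(\frac p\alpha\Big)^p\int_0^\infty f^p.$$

Apply it to $f=|(r_e^{\alpha/p})'|$ and sum over a spanning tree $\mathcal T$. By (2.4), (2.7), and $r_e(0)\le3$,

$$\int_0^\infty(1+t)^{-p}\sum_{e\in\mathcal T}r_e^\alpha\,dt\le CN.$$

Since $\alpha\le1/\alpha$, (2.6) gives $\mathcal R^\alpha\le\sum_{e\in\mathcal T}r_e^\alpha$. Therefore Hölder's inequality yields

$$\log(1+T_f)\le\Big(\int_0^{T_f}\frac{\mathcal R^\alpha\,dt}{(1+t)^p}\Big)^{1/p}\Big(\int_0^{T_f}\frac{dt}{\mathcal R}\Big)^{\alpha/p}\le CN.$$

The lower bound is proved in Section IV.A. $\blacksquare$

Under switching, an edge may be long when it is created, so this argument fails. We control instead the *lag*

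$$\ell_i=v_i-y_i,\qquad y_i=\frac{x_i}{1+t}.$$

Agents with small lags and similar velocities are relatively close, so they interact strongly. Nearly radial flight also plays a role in [9]. The next proof uses a monotone sum of sorted velocities, an idea found in [11].

For the rest of this section, $\beta=1$, $s=\log(1+t)$, and a dot denotes $d/ds$. Then $\dot\ell_i=\dot v_i-\ell_i$. In this time variable the edge weights are $w_e=(1+t)\psi_e$, and

$$w_e\ge\frac1{e^{-s}+\|y_e\|},\qquad w_e\|y_e\|\le1.\tag{3.2}$$

**Lemma 3.3** (*Total Lag*). Let $\beta=1$ and $q=1+2/p$. For every schedule,

$$\int_0^\infty\sum_i\|\ell_i\|^q\,ds\le CN^{1+1/p}.$$

*Proof.* It suffices to treat one coordinate, whose index we omit. Let $\pi(i)$ be the increasing rank of $v_i$, with ties broken by index. Orient each edge $e=(i,j)$ toward the higher rank. Put

$$f_e=w_ev_e^\alpha\ge0,\qquad \Gamma_e=\pi(j)-\pi(i)+Nv_e.$$

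The quantity $Q=\sum_i\pi(i)v_i$ is the maximum of such sums over all permutations. Thus it is locally Lipschitz, and almost everywhere it can be differentiated with $\pi$ held fixed. By (2.3), $\dot Q=-\sum_ef_e(\pi(j)-\pi(i))$. Since $|Q|\le N^2$, this and (2.4) give

$$\int_0^\infty\sum_ef_e\Gamma_e\,ds\le3N^2.\tag{3.3}$$

Let $H=q^{-1}\sum_i|\ell_i|^q$ and $\chi(z)=|z|^{q-2}z$, noting that $2\le q<3$. Then

$$\dot H+\sum_i|\ell_i|^q=\sum_eI_e,\qquad I_e=f_e\big(\chi(\ell_i)-\chi(\ell_j)\big).$$

With $L_e=\max\{|\ell_i|,|\ell_j|\}$, we have

$$I_e\le2f_eL_e^{2/p},\qquad I_e\le2L_e^{q-2}v_e^\alpha.\tag{3.4}$$

The first bound is immediate. The second follows from $\ell_i-\ell_j=y_e-v_e\le|y_e|$, the bound $0\le\chi'\le2L_e^{q-2}$ on $[-L_e,L_e]$, and (3.2).

Define $\nu(L)=(N^\alpha L^2/8)^{1/p}$. If $\Gamma_e>\nu(L_e)$, the first bound in (3.4) gives $I_e\le16N^{-\alpha/p}f_e\Gamma_e$.

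Assign every remaining edge to an endpoint at which $L_e$ is attained. Consider an agent $i$, and write $\nu=\nu(|\ell_i|)$. Each edge assigned to $i$ has rank difference at most $\nu$ and velocity difference at most $\nu/N$. There are at most $2\nu$ such edges. By the second bound in (3.4), their total contribution is at most

$$2\nu\cdot2|\ell_i|^{q-2}(\nu/N)^\alpha=\tfrac12|\ell_i|^q.$$

Hence

$$\dot H+\tfrac12\sum_i|\ell_i|^q\le16N^{-\alpha/p}\sum_ef_e\Gamma_e.$$

Integrate, using (3.3), $H(0)\le CN$, and $2-\alpha/p=1+1/p$. $\blacksquare$

**Theorem 3.4** (*Critical Decay, Arbitrary Switching*). Let $\beta=1$. If $\sqrt2\le p\le2$, then

$$\log T_\infty(N)\asymp N^{(p+1)/2}.$$

If $1<p<\sqrt2$, then $cN^{(p+1)/2}\le\log T_\infty(N)\le CN^{1+(p-1)/p^2}$.

*Proof of the upper bounds.* Put $S=\log(1+T_f)$. We may assume $S\ge2\log N$. Define

$$U=\Big(\sum_i\|\ell_i\|^{1/\alpha}\Big)^\alpha,\qquad \Lambda=\sum_i\|\ell_i\|^q.$$

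On the path $P$ of (2.5), set $\lambda_e=e^{-s}+\|\ell_i\|+\|\ell_j\|$. By (3.2),

$$(1+t)\mathcal D\ge\sum_{e\in P}\frac{\|v_e\|^p}{\|v_e\|+\lambda_e}.$$

Suppose the edges with $\|v_e\|\ge\lambda_e$ contribute at least $\sigma/2$ to (2.5). By subadditivity of $z^\alpha$, the right side is then at least $\frac12(\sigma/2)^\alpha\ge\sigma^p/4$. Otherwise the remaining edges contribute at least $\sigma/2$, and Hölder's inequality bounds the right side below by

$$\tfrac12(\sigma/2)^p\Big(\sum_{e\in P}\lambda_e^{1/\alpha}\Big)^{-\alpha}.$$

For $s\ge\log N$, Minkowski's inequality along the path gives $(\sum_P\lambda_e^{1/\alpha})^\alpha\le1+2U$. In both cases $(1+t)/\mathcal R\ge c/(1+U)$, so (2.4) yields

$$\int_{\log N}^S\frac{ds}{1+U}\le CN.\tag{3.5}$$

By Lemma 3.3 and Markov's inequality, $\Lambda\le CN^{1+1/p}/S$ on a subset of $[\log N,S]$ of measure at least $S/4$.

If $p\ge\sqrt2$, then $1/\alpha\le q$, so $U\le N^\alpha(\Lambda/N)^{1/q}$. Now (3.5) gives

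$$S\le CN+CN^p(N^{1/p}/S)^{1/q}.$$

Since $(pq+1/p)/(q+1)=(p+1)/2$, we obtain $S\le CN^{(p+1)/2}$.

If $p<\sqrt2$, then $1/\alpha>q$. The lags are bounded, so $U\le C\Lambda^\alpha$. Thus $S\le CN+CN(N^{1+1/p}/S)^\alpha$, which gives $S\le CN^{1+\alpha/p^2}$. The lower bound is proved in Section IV.C. $\blacksquare$

**Remark 3.5** (*Implications for $\beta<1$*).

(i) Number of switches: Theorem 3.1 gives $T_\infty/T_K\asymp N^{\mu\beta^K/(1-\beta)}$. This ratio stays bounded exactly when $K\ge\log_{1/\beta}\log N-O(1)$.

(ii) Graph statistics: When $\beta<p-1$, every graph in our construction is a path. Its volume, degree distribution, and Laplacian spectrum therefore never change. Yet one switch makes it slower than every fixed connected graph by a power of $N$.

## IV. Constructions of Slow Networks

All motion in this section takes place on the first coordinate axis, and all agents start at the origin.

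### A. Fixed Graphs

In Sections IV.A and IV.B, let $v_i(0)=\zeta_i$, where $\zeta_i=-1$ for $i\le\lfloor N/2\rfloor$ and $\zeta_i=1$ otherwise. Define

$$\Delta(t)=\sum_i(1-\zeta_iv_i(t)).$$

Every summand is nonnegative. If $\Delta(t)\le N/8$, then $N\sigma\ge\sum_i\zeta_i(v_i-\bar v)\ge7N/8-1$, so $t<T_f$.

If $h\in[-1,1]^N$ differs from $\zeta$ in at most $m$ entries, (2.3) gives, for $a\le t$,

$$\Delta(t)\le\Delta(a)+4m+\int_a^t\sum_e|h_e|\psi_e|v_e|^\alpha.\tag{4.1}$$

**Lemma 4.1** (*Slow Trees*). There is a fixed tree for which $\Delta\le N/16$ up to time $cN^{\gamma_0}$ if $\beta<1$, and up to time $e^{cN}$ if $\beta=1$.

*Proof.* First let $\beta\ge\alpha$. Make each sign class a star, and join the two centers. By uniqueness, the leaves of each star move identically.

Let $[0,t^*]$ be the maximal interval on which $\Delta\le N/16$ and both centers satisfy $\zeta_iv_i\ge1/2$. Then $0<t^*<\infty$. Each star has at least $N/4$ leaves, so on this interval the leaves satisfy $\zeta_iv_i\ge3/4$. At time $t\le t^*$, the centers are at least $t$ apart, and each is within $t/2$ of its leaves.

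If a center had $\zeta_iv_i(t^*)=1/2$, then $\zeta_iv_i'(t^*)\ge\psi(t^*)(N/16-2)>0$. This is impossible, since $\zeta_iv_i\ge1/2$ at earlier times. Hence $\Delta(t^*)=N/16$. By (2.3), $\Delta'\le4\psi(t)$, so $\int_0^{t^*}\psi\ge N/64$. This gives $t^*\ge cN^{1/(1-\beta)}=cN^{\gamma_0}$ for $\beta<1$, and $t^*\ge e^{cN}$ for $\beta=1$.

Now let $\beta<\alpha$, and use the path $1,2,\dots,N$. Put $g_i=v_{i+1}-v_i$ and $f_i=\psi(|x_{i+1}-x_i|)\phi(g_i)$, with $f_0=f_N=0$. Then $g_i'=f_{i+1}-2f_i+f_{i-1}$. The sum of these derivatives over a maximal block of negative gaps is nonnegative. Therefore $\sum_i\min\{g_i,0\}$ is nondecreasing and remains zero. The edge lengths are consequently nondecreasing, with sum at most $2t$.

Fix $t$ and put $n=\lfloor N/128\rfloor$. One of the $n$ edges following the central edge has length $z(t)\le2t/n$. Take $h=-1$ before this edge and $h=1$ after it. By (4.1) and Hölder's inequality,

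$$\begin{aligned}\Delta(t)&\le4n+2\int_0^tz^{-\beta}(z')^\alpha\\&\le\frac N{32}+2t^{1-\alpha}\Big(\int_0^{2t/n}r^{-\beta/\alpha}dr\Big)^\alpha\le\frac N{32}+Ct^{1-\beta}N^{\beta-\alpha}.\end{aligned}$$

This is at most $N/16$ for $t\le cN^{(p-\beta)/(1-\beta)}=cN^{\gamma_0}$. $\blacksquare$

This completes the proof of Theorem 3.2.

### B. A Limited Number of Switches

Let $\beta<1$. Once the sign classes have separated, we reconnect them through a chain that repeatedly crosses the gap between them.

**Lemma 4.2** (*One Switch*). Suppose $a\ge1$ and $\Delta\le N/8$ on $[0,a]$. Let

$$\max\{2/N,\ 8(N^\alpha a^{\beta-1})^p\}\le\eta\le2^{-9},\qquad a\le b\le\eta^3N^pa^\beta.$$

There is a path whose use on $[a,b]$ gives $\Delta(t)\le\Delta(a)+16\eta N$ throughout that interval.

*Proof.* We have $\sum_i(a-\zeta_ix_i(a))=\int_0^a\Delta\le aN/8$, with nonnegative summands. Thus each sign class contains at least $N/4-1$ agents with $\zeta_ix_i(a)\ge a/2$.

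From these agents, form a chain with $n=\lceil\eta N\rceil$ edges and alternating signs. Each chain edge has length at least $a$ at time $a$. Extend the chain to a spanning path by placing all unused negative agents before it and all unused positive agents after it.

Call a chain edge *bad* if its length falls to $a/2$ during $[a,b]$, and *good* otherwise. A bad edge must traverse the length interval $[a/2,a]$, where $\psi\ge a^{-\beta}/2$. By Hölder's inequality,

$$\int_a^b\psi_e|v_e|^p\ge\tfrac12a^{-\beta}(a/2)^pb^{-\alpha}\ge\tfrac18a^{p-\beta}b^{-\alpha}.$$

By (2.4), the number of bad edges is at most

$$4Nb^\alpha a^{\beta-p}\le4N(N^\alpha a^{\beta-1})^p\le n/2.$$

Let $h$ rise from $-1$ to $1$ along the path, in equal steps across good edges only. Each step is at most $4/n$. Also, $h$ differs from $\zeta$ in at most $n+1\le2\eta N$ entries. Good edges satisfy $\psi_e\le2a^{-\beta}$. Hölder's inequality and (2.4) therefore bound the integral in (4.1) by

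$$\frac4nN^{\alpha/p}(2nba^{-\beta})^{1/p}\le8\eta^{(3-\alpha)/p}N\le8\eta N.$$

The conclusion follows from (4.1). $\blacksquare$

*Proof of the lower bound in Theorem 3.1.* Put $K_N=\lceil\log_{1/\beta}\log N\rceil$. Since $N^{\gamma_\infty}\le CN^{\gamma_{K_N}}$ and $T_K$ is nondecreasing in $K$, we may assume $K\le K_N$.

Use Lemma 4.1 until $t_0=\lfloor cN^{\gamma_0}\rfloor$. For $1\le k\le K$, define

$$\eta_k=\frac{2^{-9}}{(K+1-k)^2},\qquad t_k=\max\{t_{k-1},\ \lfloor\eta_k^3N^pt_{k-1}^\beta\rfloor\}.$$

For $a\ge t_0$ we have $N^\alpha a^{\beta-1}\le CN^{\mu-1}$, whereas $\eta_k\ge c(\log\log N)^{-2}$. Since $\mu<1$, the conditions on $\eta$ in Lemma 4.2 hold. Moreover, $16\sum_k\eta_k\le1/16$. Applying that lemma successively on the nontrivial intervals $[t_{k-1},t_k]$ therefore keeps $\Delta\le N/8$. Hence $T_f>t_K$.

The ratios $\xi_k=t_k/N^{\gamma_k}$ satisfy $\xi_k\ge\frac12\eta_k^3\xi_{k-1}^\beta$. Consequently

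$$\log\xi_K\ge\beta^K\log\xi_0-\sum_{j\ge0}\beta^j\log\big(2^{28}(j+1)^6\big)\ge-C,$$

uniformly in $K$. $\blacksquare$

### C. Unrestricted Switching at the Critical Decay

Let $\beta=1$. We maintain long edges by moving two streams of agents in opposite directions through velocity space, as in a counterflow heat exchanger. The following form of the standard relaxation argument of control theory lets us design this motion with weighted graphs.

**Lemma 4.3** (*Realizing Weights*). Partition the agents into groups of sizes $m_g$. Suppose that, almost everywhere on $[0,T]$, Lipschitz functions $X_g,V_g$ with initial values in $[-1,1]$ satisfy

$$X_g'=V_g,\qquad m_gV_g'=\sum_{g'\ne g}a_{gg'}\,\psi(|X_{g'}-X_g|)\,\phi(V_{g'}-V_g).\tag{4.2}$$

Assume that the weights are measurable and symmetric, that $0\le a_{gg'}\le m_gm_{g'}$, and that the pairs with $a_{gg'}\ge1$ form a connected graph at almost every time. Then the motion in which each agent follows its group is a uniform limit on $[0,T]$ of solutions generated by schedules, with the same initial data.

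*Proof.* At a given time, make each group a clique. Between $g$ and $g'$, choose uniformly a set of $\lfloor a_{gg'}\rfloor$ or $\lceil a_{gg'}\rceil$ edges, with expected size $a_{gg'}$. This random graph is always connected. Its expected adjacency matrix $\bar A(t)$ therefore lies in the convex hull of the connected adjacency matrices. The group motion solves (2.1) with weights $\bar A$.

Divide $[0,T]$ into short intervals. On each, share time among connected graphs so as to reproduce the average of $\bar A$. As the mesh tends to zero, these schedules converge weak-$*$ to $\bar A$. Their solutions are uniformly bounded and uniformly Lipschitz. Every uniform subsequential limit solves the integral form of (2.1) with weights $\bar A$, and so equals the group motion by uniqueness. $\blacksquare$

*Proof of the lower bound in Theorem 3.4.* Set

$$M=1000,\quad B=20000,\quad n=\Big\lfloor\frac N{10M}\Big\rfloor,\quad\delta=\frac1n,\quad\omega=\delta^{\alpha/2}.$$

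For large $N$, we have $N\ge B$ and $16\delta\le\omega\le1/2$.

*Step 1: the prescribed motion.* Use $4n$ singleton groups, called *movers*, and groups indexed by $k=-n-1,\dots,n+1$, called *stations*. Each station with $|k|\le n$ has $M$ agents, with one extra agent at station $0$ if parity requires it. The two end stations share the remaining agents equally, so each has at least $N/4$.

Define $R(t)$ by $R(0)=0$ and $R'=\rho$, where

$$\theta=\omega\log(1+\omega R),\qquad\rho=\frac12-\frac{B\theta}N,\qquad F=\frac{d\theta}{dR}=\frac{\omega^2}{1+\omega R}.$$

Then $\rho'=-B\rho F/N$. Stop at the time $T$ when $\rho=1/4$. It satisfies

$$T\ge R(T)\ge e^{N/(4B\omega)}-1\ge\exp(cN^{(p+1)/2}).\tag{4.3}$$

Let $W$ be the triangular wave with $W(z)=z$ on $[-1,1]$ and $W(z+2)=-W(z)$. Set $u_g=k\delta$ for station $k$, and $u_g=W(\theta+j\delta)$ for mover $j=1,\dots,4n$. Prescribe

$$V_g=\rho u_g,\qquad X_g=\int_0^tV_g.$$

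By symmetry, $\sum_gm_gu_g=0$. For $-n\le k<n$, call $(k\delta,(k+1)\delta)$ *cell* $k$. Except at finitely many times, each cell contains the values $u_g$ of exactly two movers, one rising and one falling. Call the one with increasing $|u_g|$ *outbound*.

*Step 2: distances.* A station has position $Ru_g$. For a mover, integration by parts gives

$$Ru_g-X_g=\int_0^R\pm\,rF(r)\,dr,$$

where the sign is the slope of its wave. The function $rF(r)$ is increasing, is at most $\omega$, and is at least $\omega/2$ for $r\ge1/\omega$. In particular, a mover in cell $k$ is within $\omega R+2\delta R\le2\omega R$ of stations $k-1,\dots,k+2$.

An outbound mover has not turned during the last unit of phase. Since $\theta(R)-\theta(R/4)\le\omega\log4<1$, its sign is constant on $[R/4,R]$. Thus, when $\omega R\ge2$,

$$|Ru_g-X_g|\ge\int_{R/4}^RrF\,dr-\int_0^{R/4}rF\,dr\ge\int_{R/2}^RrF\,dr\ge\frac{\omega R}4.$$

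Its distance from each of those four stations is then at least $\omega R/8$.

*Step 3: connectivity.* For each cell $k$, join its outbound mover to stations $k-1,\dots,k+2$. Join the other mover to the outbound mover or to station $k$, whichever is farther away. Give these five edges weight one. The resulting graph on the groups is connected.

If $\omega R\ge2$, all these edges have length at least $\omega R/16$. If $\omega R<2$, we use $\psi\le1$. In either case $\psi\le24/(1+\omega R)$ on these edges. Their velocity differences are at most $\delta$, and $\delta^\alpha=\omega^2$. Each therefore transmits a force of magnitude at most $24F$.

*Step 4: forces on the movers.* If two groups are within distance $2\omega R$ and their velocities differ by at least $\delta/4$, one unit of weight between them transmits a force of at least

$$\frac{(\delta/4)^\alpha}{1+2\omega R}\ge\frac F8.\tag{4.4}$$

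A mover requires the force $\rho'u_g\pm\rho^2F$, whose magnitude is at most $F$. After Step 3, it needs a correction of magnitude at most $121F$. For a mover in cell $k$, supply a positive correction from station $k+2$ and a negative one from station $k-1$. By (4.4), the added weight is at most $968$. The total weight on that pair is thus below $M$, and (4.2) holds for every mover.

*Step 5: forces on the stations.* For $-n-1\le k\le n$, let $\mathcal S_k$ be the set of groups with $u_g\ge(k+1)\delta$, and put $\Pi_k=\sum_{\mathcal S_k}m_gu_g$. The sizes of the end stations and $\sum_g m_gu_g=0$ give $N/4\le\Pi_k\le N$.

The terms $\pm\rho^2F$ of the two movers in a cell cancel. Hence $\mathcal S_k$ must lose momentum at the rate

$$-\sum_{\mathcal S_k}m_gV_g'=-\rho'\Pi_k\in[1250F,\ 10000F].$$

Among the edges already chosen, only those belonging to cells $k-1,k,k+1$ can cross this cut. Their total force is at most $3(5\cdot24+2\cdot121)F=1086F$ in magnitude. The remaining required loss therefore lies in $[0,BF]$.

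Supply it through an edge between stations $k$ and $k+1$, which crosses no other cut. By (4.4), its weight is at most $8B\le M^2$. The force is now correct on every mover, on every $\mathcal S_k$, and on the whole system, where it is zero. Taking differences proves (4.2) for every station.

All hypotheses of Lemma 4.3 hold. At time $T$, the mean velocity is zero and at least $N/2$ agents have speed at least $1/4$. Thus $\sigma(T)\ge1/\sqrt{32}>1/10$. A sufficiently close schedule has $T_f>T$, and (4.3) completes the proof. $\blacksquare$

## V. Conclusion and Discussion

For initial data in the unit ball, we have found the best possible dependence on $N$ in the flocking guarantee of [4] when $\beta<1$. When $\beta=1$ and $p\ge\sqrt2$, we have found the best possible order of its logarithm. In both cases a changing network can be far slower than every fixed one. A fixed network dissipates energy to lengthen its edges, whereas a switch can connect agents that are already far apart.

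Two questions remain at $\beta=1$. For $1<p<\sqrt2$, the exponents in Theorem 3.4 differ, and we do not know the true order. Also, the construction in Section IV.C places no limit on the switching rate, so the sharp dependence on the number of switches or on a minimum dwell time is open.
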